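# A PROJECTION ALGORITHM WITH INEXACT DIRECTIONS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender's projection algorithm uses the mapping only through its direction. We show that it suffices to know this direction within any fixed acute angle, provided each step starts from a suitable average of the earlier iterates. Consider a monotone Lipschitz equation with a known bound on the distance to a solution. From $N$ directions with adversarial errors of angle at most $\theta<\pi/2$ we obtain a mean residual $O(N^{-c\cos\theta})$, where $c>0$ is an absolute constant. In infinite dimensions no deterministic method has an exponent above $1-2\theta/\pi$, so our exponent has the optimal order. Every exponent below $1-2\theta/\pi$ is attained if the mapping is affine, or if its values are observed with relative error $\sin\theta$. The first bound also holds for variational inequalities when the angle condition is placed on the projected step.

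*2020 Mathematics Subject Classification.* 90C33, 65K15, 47H05.

*Key words and phrases.* variational inequality, projection algorithm, inexact direction, relative error, complexity.

## 1. Introduction.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\to H$. The variational inequality problem asks for $x\in C$ with

$$\langle f(x),y-x\rangle\ge 0,\qquad \forall y\in C.\tag{1.1}$$

We measure accuracy by the residual $r(x)=\operatorname{dist}(0,f(x)+N_C(x))$, where $N_C$ is the normal cone. When $C=H$, (1.1) is the equation $f(x)=0$ and $r(x)=\|f(x)\|$.

Auslender's algorithm [1] projects $x^k-\rho_kf(x^k)/\|f(x^k)\|$ onto $C$. Auslender, and Fukushima [2] for a relaxed version, assumed strong monotonicity. Yang [3] proved convergence under weak co-coercivity and supplementary conditions. The iteration needs only the direction of $f$, which is the information that comparisons and preferences supply (see [4][5]). How accurately must this direction be known?

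For the gradient of a smooth function the answer is classical. Any direction within a fixed acute angle will do, because the function serves as a merit function [6, Section 3.2]. For a monotone mapping, an arbitrarily small error can turn a rotation into an outward spiral. The optimal residual rate $O(1/N)$ (see [7][8]) is obtained with exact values, and the results on errors known to us do not cover a fixed angle. The bound in [9] retains an additive error term. The hybrid method of [10] accepts a relative error in a proximal step, but corrects it with an exact value of the operator. In [11] the admissible relative error for min-max problems shrinks as the condition number grows.

We prove that every acute angle is admissible. For a monotone Lipschitz equation, a known bound on the distance to a solution, and errors of angle at most $\theta$, the results are as follows.

* Directions alone give a mean residual $O(N^{-c\cos\theta})$ in any dimension (Theorem 3.5).
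* In infinite dimensions no deterministic method improves on $N^{-(1-2\theta/\pi)}$ (Theorem 4.3). Since $1-2\theta/\pi\le\cos\theta$, the best exponent is determined up to an absolute factor.
* The best exponent is exactly $1-2\theta/\pi$ for affine mappings. The same is true for nonlinear mappings when values with relative error $\sin\theta$ are observed (Theorem 4.2).

Theorem 3.5 is proved for (1.1) under an angle condition on the projected step. It allows the metric to change arbitrarily between iterations as long as its condition number stays bounded. It also gives the rate $O(N^{-c/\sqrt p})$ in Lipschitz monotone games in which each of $p$ players sees only the direction of his own gradient.

Several ingredients are borrowed. The iteration is a mean value process in the sense of Mann [12]. Its weights define a fractional difference, and the stability margin of linear fractional dynamics is well known [13]. Lemma 3.3 is a discrete form of Murray's commutator estimate [14], proved by standard paraproduct methods [15]. We give the proof because we need the dependence of its constant on the order. Theorem 4.2(ii) uses a Zames–Falb multiplier [16]. Theorem 4.3 combines Nemirovsky's resisting oracle [17] with the spectral viewpoint of [18]. The main new step is (3.9), which turns the unknown lengths of $f$ into test sequences for a commutator.

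Section 2 states the assumptions and the algorithm. Section 3 proves convergence, Section 4 treats the best exponent, and Section 5 lists what remains open.

## 2. Assumptions and Algorithm.

Fix $x^0\in C$. We use the following assumptions.

(A) $f$ is continuous on $C$.

(B) $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in C$.

(C) Problem (1.1) has a solution $x^*$ with $\|x^*-x^0\|\le R$.

(D) There is $\sigma\in(0,1]$ such that, given $y\in C$ and $s>0$, we can obtain $x\in C$ with

$$\|y-x\|\le s,\qquad \langle v,y-x\rangle\ge\sigma s\|v\|\quad\text{for some } v\in f(y)+N_C(x).$$

We call such an $x$ a *$\sigma$-step of size $s$ from $y$*. The vector $v$ need not be known, and $x$ may be selected by an adversary.

**Remark:** The main instances of (D) are the following. The last two follow from Lemma 3.1.

1. Let $C=H$, and let $d$ be a unit vector with $\langle d,f(y)\rangle\ge\|f(y)\|\cos\theta$. Then $x=y-sd$ satisfies (D) with $\sigma=\cos\theta$.
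2. Let $H=\mathbb R^n$, and let $G$ be symmetric positive definite with least eigenvalue $\nu$. Minimize $\langle f(y),x\rangle$ over $x\in C$ with $\|x-y\|_G\le s\sqrt\nu$. Then $\sigma=\operatorname{cond}(G)^{-1/2}$. When the last constraint has a positive multiplier, this is a projection step in the metric $G$ with prescribed displacement.
3. Let $C=C_1\times\dots\times C_p$. For each $i$, minimize $\langle f_i(y),x_i\rangle$ over $x_i\in C_i$ with $\|x_i-y_i\|\le s/\sqrt p$. Then $\sigma=1/\sqrt p$, and only the direction of each block $f_i(y)$ is used.

For $0<\alpha<1$ and $0<q\le1$, define $a_j$ and $b_k$ by

$$(1-w)^\alpha=1-\sum_{j\ge1}a_jw^j,\qquad b_k=1-\sum_{j=1}^{k-1}a_jq^j.$$

The $a_j$ are positive and sum to one, so $0<b_k\le1$.

**Algorithm 1.** Choose $\alpha$, $q$ and $\rho>0$. For $k=1,2,\dots$, form

$$y^k=b_kx^0+\sum_{l=1}^{k-1}a_{k-l}q^{k-l}x^l,\qquad \rho_k=\rho b_k,\tag{2.1}$$

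and let $x^k$ be a $\sigma$-step of size $\rho_k$ from $y^k$.

**Remark:** The point $y^k$ is a convex combination of points of $C$. Each iteration uses (D) once. No Lipschitz constant or co-coercivity function enters the algorithm.

## 3. Convergence.

Four lemmas precede the main theorem.

**Lemma 3.1.** *Let $B$ be a closed convex set with $\bar B(0,\sigma)\subseteq B\subseteq\bar B(0,1)$. Every minimizer $x$ of $\langle f(y),\cdot\rangle$ over $C\cap(y-sB)$ is a $\sigma$-step of size $s$ from $y$.*

**Proof:** The point $y$ lies in $C$ and in the interior of $y-sB$. The sum rule for normal cones gives $v\in f(y)+N_C(x)$ with $-v\in N_{y-sB}(x)$. Hence $\langle v,y-x\rangle=s\max_{b\in B}\langle v,b\rangle\ge\sigma s\|v\|$. ∎

**Lemma 3.2.** *Put $\bar a_k=\sum_{j\ge k}a_j$, so that $b_k=\bar a_k$ when $q=1$.*

*(i) We have $(1-\alpha)k^{-\alpha}\le\bar a_k\le k^{-\alpha}$ and $a_k\le\alpha k^{-1-\alpha}$. If $\alpha\le1/2$, then for all integers $n\ge1$,*

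$$\sum_{j\ge1}a_j\min\{1,j/n\}\le2n^{-\alpha}.\tag{3.1}$$

*(ii) All $x^k$ and $y^k$ lie in $\bar B(x^0,\rho)$.*

*(iii) If $q=1$ and $\alpha\le1/2$, then $\|x^k-x^l\|\le4\rho((k-l)/l)^\alpha$ for $k>l\ge1$.*

**Proof:** (i) The binomial formula gives $\bar a_k=\prod_{i=1}^{k-1}(1-\alpha/i)$ and $a_k=\alpha\bar a_k/k$. Use $1-\alpha/i\le e^{-\alpha/i}$ and, for $i\ge2$, $1-\alpha/i\ge(1-1/i)^\alpha$. Splitting the sum at $j=n$ gives (3.1).

(ii) By induction, $\|y^k-x^0\|\le(1-b_k)\rho$ and hence $\|x^k-x^0\|\le\rho$.

(iii) Write $(1-w)^{-\alpha}=\sum_{j\ge0}c_jw^j$. The $c_j$ are positive and decreasing. Multiplying generating functions gives

$$x^k-x^0=\sum_{i=1}^kc_{k-i}(x^i-y^i),\qquad \sum_{i=1}^kc_{k-i}b_i=1.$$

In particular $\sum_{j<n}c_j\le1/b_n$. Therefore

$$\frac{\|x^k-x^l\|}{\rho}\le\sum_{i\le l}(c_{l-i}-c_{k-i})b_i+\sum_{l<i\le k}c_{k-i}b_i=2\sum_{l<i\le k}c_{k-i}b_i\le\frac{2b_l}{b_{k-l}},$$

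and (i) applies. ∎

For sequences $z,\psi:\mathbb Z\to H$ and $\varphi:\mathbb Z\to\mathbb R$, put

$$(Dz)_k=z_k-\sum_{j\ge1}a_jz_{k-j},\qquad \Lambda(z;\varphi,\psi)=\sum_{k\ne l}\operatorname{sgn}(k-l)\,a_{|k-l|}\,\varphi_l\langle\psi_k,z_k-z_l\rangle.$$

The operator $D$ has Fourier symbol $\hat D(\xi)=(1-e^{-i\xi})^\alpha$, and $|\arg\hat D|\le\alpha\pi/2$. The letter $K$ denotes absolute constants that may change from line to line.

**Lemma 3.3.** *If $0<\alpha\le1/2$ and $z,\varphi,\psi$ have finite support, then*

$$|\Lambda(z;\varphi,\psi)|\le K\alpha\,\|Dz\|_\infty\|\varphi\|_2\|\psi\|_2.$$

**Proof:** Let $g=Dz$ and assume $\|g\|_\infty\le1$. The operator $E=D-D^*$ is antisymmetric, and

$$\Lambda(z;\varphi,\psi)=\langle\psi,E(z\varphi)-zE\varphi\rangle=-\langle z,\varphi E\psi+\psi E\varphi\rangle.\tag{3.2}$$

This form is continuous in $\varphi,\psi\in\ell^2$. The symbol of $E$ is $\hat E=2i\operatorname{Im}\hat D$. For $0<|\xi|\le\pi$ and $0\le m\le3$,

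$$|\hat E|\le\pi\alpha|\hat D|,\qquad |\hat E^{(m)}|\le K\alpha|\xi|^{\alpha-m},\qquad |(1/\hat D)^{(m)}|\le K|\xi|^{-\alpha-m}.\tag{3.3}$$

Here we used that every derivative of $\hat D$ carries a factor $\alpha$.

Put $w_n(k)=2^{-n}(1+2^{-n}|k|)^{-3}$. Integration by parts gives the following *kernel bound*. If a smooth symbol on the circle vanishes for $|\xi|>2^{4-n}$, and its derivatives of order $m\le3$ are at most $\kappa2^{nm}$, then its kernel is bounded by $K\kappa w_n$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $P_j$ have symbol $\chi(2^j\xi)$ for $j\ge0$, and let $P_j=I$ for $j<0$. For $j\ge0$ put $\Delta_j=P_{j-1}-P_j$. Its symbol is supported in $2^{-j}\le|\xi|\le2^{2-j}$. We have $\sum_j\Delta_j=I$ and $\sum_j\|\Delta_jh\|_2^2\le K\|h\|_2^2$. Hence

$$\Lambda(z;\varphi,\psi)=\sum_{|i-j|\le4}\Lambda(z;\Delta_j\varphi,\Delta_i\psi)+\sum_i\Lambda(z;P_{i+4}\varphi,\Delta_i\psi)+\sum_i\Lambda(z;\Delta_i\varphi,P_{i+4}\psi).\tag{3.4}$$

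*The first sum.* Let $n=\min\{i,j\}$. In the last expression of (3.2), the frequency supports allow us to replace $z$ by $z'=P_{n-3}z$ and $E$ by $E_n=E(P_{n-2}-P_{n+5})$. By the kernel bound, the kernel $e_n$ of $E_n$ satisfies

$$\sum_k|k|\,|e_n(k)|\le K\alpha2^{n(1-\alpha)}.$$

The first difference of $\Delta_mz$ is obtained from $g$ by the symbol $(1-e^{-i\xi})\hat\Delta_m/\hat D$, so it is bounded by $K2^{-m(1-\alpha)}$. Summing over $m\ge\max\{n-2,0\}$ gives $\|z'_k-z'_l\|\le K2^{-n(1-\alpha)}|k-l|$. By Young's inequality, the map $h\mapsto E_n(z'h)-z'E_nh$ has norm at most $K\alpha$ on $\ell^2$. The Cauchy–Schwarz inequality now bounds the first sum by $K\alpha\|\varphi\|_2\|\psi\|_2$.

*The second sum.* The products in (3.2) now have frequencies in $2^{-i-1}\le|\xi|\le2^{3-i}$. So $z$ may be replaced by $2^{i\alpha}G_i$, where $G_i=2^{-i\alpha}(P_{i-3}-P_{i+2})z$. By (3.3) we can write $E\varphi=D\varphi'$ with $\|\varphi'\|_2\le\pi\alpha\|\varphi\|_2$. It follows that

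$$|\Lambda(z;P_{i+4}\varphi,\Delta_i\psi)|\le\|\Delta_i\psi\|_2\Big(K\alpha\|G_i\,P_{i+4}\varphi\|_2+\|G_i\,2^{i\alpha}DP_{i+4}\varphi'\|_2\Big).\tag{3.5}$$

The sequence $G_i$ is the convolution of $g$ with a kernel bounded by $Kw_i$. The symbol of this kernel is bounded by $K$ and supported in $2^{-i-2}\le|\xi|\le2^{4-i}$. Thus every finite interval $J\subset\mathbb Z$ satisfies

$$\sum_{2^i\le|J|}\ \sum_{k\in J}\|G_i(k)\|^2\le K|J|.$$

Indeed, the part of $g$ within distance $|J|$ of $J$ is handled by Plancherel's identity. The remaining part contributes at most $K(2^i/|J|)^2$ to $\|G_i(k)\|$.

For numbers $\Phi_i(k)\ge0$, put $\Phi^*(k)=\sup\{\Phi_i(l):i\ge0,\ |l-k|\le2^i\}$, and suppose $\Phi^*\in\ell^2$. If $\Phi_i(k)>t>0$, then $k$ lies in a maximal interval $J$ of $\{\Phi^*>t\}$ with $|J|\ge2^i$. Summing the last estimate over these intervals and integrating against $2t\,dt$ gives Carleson's inequality

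$$\sum_{i,k}\|G_i(k)\|^2\Phi_i(k)^2\le K\|\Phi^*\|_2^2.\tag{3.6}$$

Let $n=2^{i+4}$ and $w=w_{i+4}$, and let $p$ be the kernel of $P_{i+4}$. Then $|p|\le Kw$, and $|p(k)-p(k-j)|\le K(j/n)w(k)$ for $1\le j\le n$. Split $(Dp)(k)=\sum_ja_j(p(k)-p(k-j))$ at $j=n$. By Lemma 3.2(i),

$$|p|+n^\alpha|Dp|\le K(w+w*\kappa),\qquad\text{where }\ \kappa(j)=\alpha n^\alpha\max\{n,|j|\}^{-1-\alpha}.$$

Note that $\sum_j\kappa(j)\le4$. So the majorant is even, is nonincreasing in $|k|$, and has sum at most $K$. It changes by a bounded factor under shifts of length at most $n$.

Consequently, for either $\Phi_i=|P_{i+4}h|$ or $\Phi_i=2^{i\alpha}|DP_{i+4}h|$, the sequence $\Phi^*$ is at most $K$ times the Hardy–Littlewood maximal function of $|h|$. The maximal theorem gives $\|\Phi^*\|_2\le K\|h\|_2$. Now (3.5), (3.6) and the Cauchy–Schwarz inequality bound the second sum by $K\alpha\|\varphi\|_2\|\psi\|_2$.

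*The third sum* is bounded in the same way, with $\varphi$ and $\psi$ interchanged and absolute values read as norms in $H$. ∎

**Lemma 3.4.** *There is an absolute constant $K_0>0$ with the following property. Let $q=1$ and $\alpha\le1/2$. For any numbers $\varphi_k\ge0$ and vectors $u^k$ with $\|u^k\|\le1$, the iterates of Algorithm 1 satisfy*

$$\Big|\sum_{1\le l<k\le N}a_{k-l}\varphi_k\varphi_l\langle u^k+u^l,x^k-x^l\rangle\Big|\le K_0\alpha\rho\sum_{k=1}^Nb_k\varphi_k^2.$$

**Proof:** Put $z_k=x^k-x^0$ for $k\ge1$ and $z_k=0$ otherwise. Then $\|z_k\|\le\rho$, and for $k\ge1$ the vector $(Dz)_k=x^k-y^k$ has norm at most $\rho k^{-\alpha}$. Put $\psi_k=\varphi_ku^k$, and extend $\varphi,\psi$ by zero outside $[1,N]$. The sum to be estimated is $\Lambda(z;\varphi,\psi)$. Let $J_n=[2^n,2^{n+1})$ for $n\ge0$.

First take the pairs with $k\in J_n$ and $l$ in $J_n$ or an adjacent block. Choose $\eta:\mathbb Z\to[0,1]$ that equals $1$ on $[2^{n-1},2^{n+2}]$, vanishes outside $(2^{n-2},2^{n+3})$, and has Lipschitz constant $2^{2-n}$. For these pairs $z$ may be replaced by $\eta z$. We have

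$$D(\eta z)_k=\eta_k(Dz)_k+\sum_ja_j(\eta_k-\eta_{k-j})z_{k-j},$$

so (3.1) gives $\|D(\eta z)\|_\infty\le10\rho2^{-n\alpha}$. Apply Lemma 3.3 and sum over $n$. The total contribution of these pairs is at most $K\alpha\rho\sum_kk^{-\alpha}\varphi_k^2$.

In every other pair, the larger index exceeds twice the smaller. These pairs contribute at most

$$K\alpha\rho\sum_{l<k}k^{-1-\alpha}\varphi_k\varphi_l\le K\alpha\rho\sum_kk^{-\alpha/2}\varphi_k\cdot\frac1k\sum_{l<k}l^{-\alpha/2}\varphi_l\le K\alpha\rho\sum_kk^{-\alpha}\varphi_k^2,$$

by Hardy's inequality. Finally, $k^{-\alpha}\le2b_k$. ∎

Let $\omega(t)$ be the supremum of $\|f(x)-f(y)\|$ over $x,y\in C\cap\bar B(x^0,\rho)$ with $\|x-y\|\le t$. Put $c=\min\{1/4,\,1/(2K_0)\}$.

**Theorem 3.5.** *Assume (A)(B)(C)(D). Run Algorithm 1 with $q=1$, $0<\alpha\le c\sigma$ and $\rho\ge4R/\sigma$. Then for every $N$,*

$$\sum_{k=1}^Nb_k\,r(x^k)\le\frac4\sigma\sum_{k=1}^Nb_k\,\omega(\rho_k).\tag{3.7}$$

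*In particular, the following hold.*

*(i) If $f$ is $L$-Lipschitz on $C\cap\bar B(x^0,\rho)$, then*

$$\frac{\sum_{k=1}^Nb_k\,r(x^k)}{\sum_{k=1}^Nb_k}\le\frac{16L\rho}{\sigma}\,N^{-\alpha}.$$

*(ii) If $H=\mathbb R^n$, then the distance from $x^k$ to the solution set tends to zero.*

**Proof:** Let $v$ be the vector in (D) at iteration $k$. Put $v^k=v+f(x^k)-f(y^k)$, which lies in $f(x^k)+N_C(x^k)$. Write $v^k=m_ku^k$, where $m_k=\|v^k\|$ and $\|u^k\|=1$. Then $r(x^k)\le m_k$ and $\|v^k-v\|\le\omega(\rho_k)$, so

$$\langle v^k,y^k-x^k\rangle\ge\rho b_k\big(\sigma m_k-2\omega(\rho_k)\big).\tag{3.8}$$

We next bound the left side from above, after summation. By (2.1),

$$x^k-y^k=b_k(x^k-x^0)+\sum_{l=1}^{k-1}a_{k-l}(x^k-x^l).$$

The operator $f+N_C$ is monotone. Hence $\langle v^k,x^k-x^*\rangle\ge0$, which gives $\langle v^k,x^k-x^0\rangle\ge-Rm_k$.

Monotonicity also gives $\langle v^k,x^k-x^l\rangle\ge\langle v^l,x^k-x^l\rangle$. So $v^k$ can be replaced, in a lower bound, by any convex combination of $v^k$ and $v^l$. We choose the combination that gives equal weight to the two unit vectors:

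$$\begin{aligned}\langle v^k,x^k-x^l\rangle&\ge\frac{m_km_l}{m_k+m_l}\langle u^k+u^l,x^k-x^l\rangle\\&=\int_0^\infty e^{-t/m_k}e^{-t/m_l}\langle u^k+u^l,x^k-x^l\rangle\,dt.\end{aligned}\tag{3.9}$$

If $m_km_l=0$, this holds with the right side read as zero.

For each $t>0$, apply Lemma 3.4 with $\varphi_k=e^{-t/m_k}$, taking $\varphi_k=0$ when $m_k=0$. Since $\int_0^\infty\varphi_k^2\,dt=m_k/2$, we obtain

$$\sum_{k=1}^N\langle v^k,y^k-x^k\rangle\le\Big(R+\frac{K_0\alpha\rho}2\Big)\sum_{k=1}^Nb_km_k\le\frac{\sigma\rho}2\sum_{k=1}^Nb_km_k.$$

Together with (3.8), this proves (3.7).

For (i), use $\omega(\rho_k)\le L\rho b_k$. Since $\alpha\le1/4$, we have $\sum_{k\le N}b_k^2\le2N^{1-2\alpha}$ and $\sum_{k\le N}b_k\ge\frac12N^{1-\alpha}$.

For (ii), compactness gives $\omega(\rho_k)\to0$. Since $\sum b_k=\infty$, the weighted mean of the residuals tends to zero. Fix $\delta\in(0,1)$. As $l\to\infty$, the indices $l<k\le(1+\delta)l$ carry a fraction of $\sum_{k\le2l}b_k$ that is bounded away from zero. We can therefore choose $k(l)$ among them with $r(x^{k(l)})\to0$.

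The points $x^{k(l)}$ are bounded and $f+N_C$ has a closed graph, so their distance to the solution set tends to zero. By Lemma 3.2(iii), $\|x^{k(l)}-x^l\|\le4\rho\delta^\alpha$. Letting $\delta\to0$ finishes the proof. ∎

**Remark:** The left side of (i) is the expected residual of an iterate drawn with probability proportional to $b_k$. No values of $f$ are needed to make this selection.

If $f$ is $L$-Lipschitz and $\mu$-strongly monotone on $C$, then $\mu\|x-x^*\|\le r(x)$. Take $\rho=4R/\sigma$ and $N\ge(128L/(\mu\sigma^2))^{1/\alpha}$. The $b_k$-weighted average of the iterates is then within $R/2$ of $x^*$. Restarting gives linear convergence for every acute angle and every condition number.

**Example 1.** Identify $C=H=\mathbb R^2$ with $\mathbb C$. Fix $0<\theta<\pi/2$ and let $f(x)=e^{i(\pi-\theta)/2}x$. This mapping is strongly monotone and co-coercive. Suppose the reported direction is $d=e^{i\theta}f(x)/|f(x)|$. Then $\langle d,x\rangle=-|x|\sin(\theta/2)$, so

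$$|x-sd|\ge|x|+s\sin(\theta/2).$$

Thus Auslender's iteration, started at a nonzero point, tends to infinity whenever $\sum\rho_k=\infty$. With the same reports and the parameters of Theorem 3.5, Algorithm 1 converges to $0$.

## 4. The Best Exponent.

In this section $C=H$, assumptions (B) and (C) hold, and $f$ is $L$-Lipschitz. Fix $0\le\theta<\pi/2$ and $0<\alpha<1-2\theta/\pi$. Put

$$\beta=\frac{\alpha\pi}2,\qquad \gamma=\min\{\cos\theta-\sin\beta,\ \cos\beta-\sin\theta\}>0.$$

For a given number of iterations $N\ge2$, take $q=N^{-6/N}$ and put $\epsilon_N=(\ln N/N)^\alpha$.

**Lemma 4.1.** *Let $\pi_1,\dots,\pi_N$ be probabilities proportional either to $q^{-k}$ or to $q^{-2k}b_k$. Then $\sum_k\pi_kb_k^2\le100\,\epsilon_N^2$.*

**Proof:** We have $1/N\le1-q\le6\ln N/N$ and

$$1-q\le(1-q)^\alpha\le b_k\le(1-q)^\alpha+k^{-\alpha}.$$

Comparison with the term $k=N$ shows that, in both cases, the indices $k\le N/2$ have total probability at most $N^{-2}\le3\epsilon_N^2$. For $k>N/2$ we have $b_k\le9\epsilon_N$. ∎

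**Theorem 4.2.** *(i) Suppose $f$ is affine. Run Algorithm 1 with $\rho\ge4R/\gamma$ and $x^k=y^k-\rho_kd^k$, where $d^k$ is any unit vector with $\langle d^k,f(y^k)\rangle\ge\|f(y^k)\|\cos\theta$. Then, with probabilities $\pi_k\propto q^{-2k}b_k$,*

$$\sum_{k=1}^N\pi_k\|f(x^k)\|\le\frac{40L\rho}{\gamma}\Big(\frac{\ln N}N\Big)^\alpha.$$

*(ii) Let $f$ be possibly nonlinear. Form $y^k$ as in (2.1) and put $x^k=y^k-\tau\tilde f^k$, where $\|\tilde f^k-f(y^k)\|\le\|f(y^k)\|\sin\theta$ and $0<\tau\le\gamma/(16L)$. Then, with probabilities $\pi_k\propto q^{-k}$,*

$$\sum_{k=1}^N\pi_k\|f(x^k)\|\le\frac{20R}{\gamma\tau}\Big(\frac{\ln N}N\Big)^\alpha.$$

**Proof:** (i) Write $f(x)=A(x-x^*)$ and $m_k=\|f(x^k)\|$. For $1\le k\le N$ put

$$z_k=q^{-k}(x^k-x^*),\qquad h_k=q^{-k}b_k\big(\rho d^k-(x^0-x^*)\big).$$

By (2.1), $D_Nz=-h$, where $D_N$ is the $N\times N$ section of $D$.

The matrix $Q=(\langle Az_k,z_l\rangle)$ has a positive semidefinite symmetric part, and $\Gamma=(\langle Az_k,h_l\rangle)$ equals $-QD_N^T$. Let $\Gamma v=\lambda v$ with $0\ne v\in\mathbb C^N$, and put $w=D_N^Tv$. Then

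$$\lambda\,v^*D_Nv=-w^*Qw.$$

The right side has nonpositive real part. By the formula for $\hat D$, the number $v^*D_Nv$ is nonzero and its argument lies in $[-\beta,\beta]$. Hence $\operatorname{Re}\lambda\le|\lambda|\sin\beta$.

The nonzero eigenvalues of $\Gamma$ are those of the operator $\sum_k\langle Az_k,\cdot\rangle h_k$. By Weyl's inequality, the sum of their moduli is at most the trace norm of that operator. Therefore

$$\sum_k\langle Az_k,h_k\rangle=\operatorname{tr}\Gamma\le\sin\beta\sum_k\|Az_k\|\|h_k\|\le(\rho+R)\sin\beta\sum_kq^{-2k}b_km_k.$$

On the other hand, the angle condition and the Lipschitz property give

$$\langle Az_k,h_k\rangle\ge q^{-2k}b_k\big((\rho\cos\theta-R)m_k-2L\rho^2b_k\big).$$

Thus $(\gamma\rho-2R)\sum\pi_km_k\le2L\rho^2\sum\pi_kb_k$, and Lemma 4.1 gives (i).

(ii) We have $\|f(y^k)-f(x^k)\|\le2L\tau\|f(y^k)\|$, and so $\|f(y^k)\|\le2\|f(x^k)\|$. It follows that

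$$\|\tilde f^k-f(x^k)\|\le(\sin\theta+8L\tau)\|f(x^k)\|\le(\sin\theta+\gamma/2)\|f(x^k)\|.$$

Put $\eta=\sqrt q$, and let $D_\eta$ have symbol $(1-\eta e^{-i\xi})^\alpha$. For $1\le k\le N$ put $z_k=\eta^{-k}(x^k-x^*)$, and for $k\le0$ put $z_k=0$. Write $F_k=\eta^{-k}f(x^*+\eta^kz_k)$. Then

$$(D_\eta z)_k+\tau F_k=h_k,\tag{4.1}$$

where $h_k=\eta^{-k}\big(b_k(x^0-x^*)-\tau(\tilde f^k-f(x^k))\big)$ for $1\le k\le N$, and $h_k=0$ for $k\le0$.

For $k>N$, set $h_k=0$ and define $z_k$ by (4.1). This is possible because $\tau L<1$. Pair (4.1) with $z_k$ and sum over $k\le T$. Since $\langle F_k,z_k\rangle\ge0$ and $\sum_ja_j\eta^j=1-(1-\eta)^\alpha$, we get

$$(1-\eta)^\alpha\Big(\sum_{k\le T}\|z_k\|^2\Big)^{1/2}\le\|h\|_2\qquad\text{for all }T.$$

So $z$ and $F$ belong to $\ell^2$.

Let $(Wz)_k=\eta(z_{k-1}+z_{k+1})/(1+\eta^2)$. Every power $V=W^j$ is a symmetric matrix with nonnegative entries and $\sum_lV_{kl}\eta^{-l}=\eta^{-k}$. By (B),

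$$\langle F_k,z_l\rangle+\langle F_l,z_k\rangle\le\eta^{k-l}\langle F_k,z_k\rangle+\eta^{l-k}\langle F_l,z_l\rangle.$$

Multiplying by $V_{kl}$ and summing gives $\langle F,Vz\rangle\le\langle F,z\rangle$.

The operator $M=(1+\eta^2)^{\alpha/2}(I-W)^{\alpha/2}$ is a positive combination of the operators $I-W^j$, by the binomial series. Hence $\langle F,Mz\rangle\ge0$. Its symbol is $|1-\eta e^{-i\xi}|^\alpha$. So $U=MD_\eta^{-1}$ is unitary, and the real part of its symbol is at least $\cos\beta$.

By (4.1), $0\le\langle F,U(h-\tau F)\rangle$, and therefore

$$\tau\cos\beta\,\|F\|_2\le\|h\|_2\le R\Big(\sum_{k=1}^Nq^{-k}b_k^2\Big)^{1/2}+\tau(\sin\theta+\gamma/2)\|F\|_2.$$

This gives $\sum\pi_k\|f(x^k)\|^2\le(2R/\gamma\tau)^2\sum\pi_kb_k^2$. Lemma 4.1 and the Cauchy–Schwarz inequality give (ii). ∎

The next theorem shows that the range of $\alpha$ cannot be enlarged, whatever deterministic method is used.

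**Theorem 4.3.** *Let $H$ be infinite-dimensional, $x^0=0$, $0\le\theta<\pi/2$, $L,R>0$ and $N\ge1$. Consider a deterministic method that makes $N$ queries and returns finitely many points. There are a monotone affine $L$-Lipschitz mapping $f$ with a zero of norm $R$, and a mapping $\tilde f$ with*

$$\|\tilde f(x)-f(x)\|\le\|f(x)\|\sin\theta\qquad\text{for all }x,$$

*such that, when the queries are answered by $\tilde f$, every queried or returned point $x$ satisfies*

$$\|f(x)\|\ge\frac{\cos\theta}{16}\,LR\,(N+1)^{-(1-2\theta/\pi)}.$$

The direction of $\tilde f(x)$ is within angle $\theta$ of $f(x)$. So the bound applies to methods that see directions only as well.

**Proof:** Put $\nu=1-2\theta/\pi$, $t=N/(N+1)$ and $\mu=(1-t)^\nu/t$. Then $(N+1)^{-\nu}\le\mu\le2$ and $t^{N+1}\ge1/4$. Let $S$ be the right shift on the real space $\ell^2(\mathbb Z)$, and put

$$B=\mu I-S(I-S^{-1})^\nu.$$

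For $0<\xi<2\pi$, its symbol is

$$\hat B(\xi)=\mu+\big(2\sin(\xi/2)\big)^\nu e^{i(\pi-\xi)(1-\nu/2)}.$$

The second term lies in the sector $|\arg|\le\pi/2+\theta$. Hence so does $\hat B$, and $\mu\cos\theta\le|\hat B|\le4$.

Let $A$ be the real convolution operator with $|\hat A|=|\hat B|$ and $\arg\hat A=\frac{\pi}{\pi+2\theta}\arg\hat B$. Then $|\arg\hat A|\le\pi/2$, so $A$ is monotone. The two arguments differ by at most $\theta$, so $|\hat B\cos\theta-\hat A|\le|\hat A|\sin\theta$. By Plancherel's identity, for all $y$,

$$\mu\cos\theta\,\|y\|\le\|Ay\|\le4\|y\|,\qquad \|(\cos\theta)By-Ay\|\le\|Ay\|\sin\theta.\tag{4.2}$$

Let $V_k$ be the space of sequences supported in $(-\infty,k]$. Then $BV_{k-1}\subseteq V_k$. Put $z_k=R\sqrt{1-t^2}\,t^k$ for $k\ge0$ and $z_k=0$ for $k<0$, so that $\|z\|=R$. For $k\ge1$,

$$(Bz)_k=\big(\mu-(1-t)^\nu/t\big)z_k=0.$$

Thus $Bz\in V_0$.

For a linear isometry $U:\ell^2(\mathbb Z)\to H$, define

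$$f(x)=\frac L4\,UA(U^*x-z),\qquad \tilde f(x)=\frac{L\cos\theta}4\,UB(U^*x-z).$$

We have $f(Uz)=0$. By (4.2), these mappings have the required properties. It remains to choose $U$, which we do while the method runs. Let $e_k$ be the unit coordinate vectors.

Fix $U$ on $V_0$ so that its range has infinite codimension. After the $k$th query, choose the unit vector $Ue_k$ orthogonal to $UV_{k-1}$ and to all queries made so far. After the method stops, choose the remaining orthonormal vectors $Ue_k$, $k>N$, orthogonal to $UV_N$ and to all queried and returned points.

With these choices, the $k$th query $x$ satisfies $U^*x\in V_{k-1}$. Its answer lies in $UV_k$ and depends only on the restriction of $U$ to $V_k$. So the construction is consistent.

Every queried or returned point satisfies $U^*x\in V_N$. Hence $\|U^*x-z\|\ge t^{N+1}R\ge R/4$, and (4.2) gives the bound. ∎

## 5. Conclusion.

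For monotone Lipschitz equations, directions known within any fixed acute angle $\theta$ suffice for a polynomial rate in every dimension. The best dimension-free exponent of deterministic methods lies between $c\cos\theta$ and $1-2\theta/\pi$. It equals $1-2\theta/\pi$ for affine mappings, and also for nonlinear mappings when values with relative error $\sin\theta$ are observed.

We have not determined the exact exponent for nonlinear mappings when only directions are seen. The constant $c$ has not been computed, and for $\theta=0$ Theorem 3.5 does not recover the rate $1/N$. Algorithm 1 also needs a bound $R$ on the distance to a solution, and it stores all earlier iterates. The main open question is whether the exponent $1-2\theta/\pi$ can be approached from directions alone for every monotone Lipschitz mapping.
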